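\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cut}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rt}{\mathrm{root}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Sample Complexity of Nonconvex Generalized Linear Models with Black-Box Losses: An Information--Computation Gap under Learning with Errors}
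\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced Newton-type methods find an $(\epsilon,\sqrt\epsilon)$-approximate local solution of an average of $N$ smooth functions on $\R^d$ from $\tO(N+N^{3/4}\epsilon^{-3/2})$ component samples. This rate is optimal for general components with Lipschitz Hessians. We study the rank-one case $f_i(x)=\phi_i(a_i^Tx)$, where the vectors $a_i$ are known and the losses $\phi_i$ are black boxes with Lipschitz first and second derivatives. If computation is unrestricted, we show that $\tO(N+N^{3/4}\min\{N,d\}^{1/4}\epsilon^{-1})$ samples suffice. We then prove two lower bounds, for every fixed $\delta\in(0,1)$, small $\epsilon$ and $\epsilon^{-\delta}\le N\le\epsilon^{-4+\delta}$, in dimension at most $\epsilon^{-\delta}$. Every algorithm needs $N^{3/4}\epsilon^{-1+\delta}$ samples. Assuming that learning with errors is hard for polynomial-size circuits, every polynomial-time algorithm needs $\epsilon^{\delta}\min\{N^{1/2}\epsilon^{-2},N^{3/4}\epsilon^{-3/2}\}$ samples, which nearly matches known methods for general components. In this setting, rank-one structure lowers the sample complexity by a polynomial factor, and polynomial-time methods cannot realize the saving.

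\paragraph{Keywords:}
cubic regularization, generalized linear models, variance reduction, sample complexity, lower bounds, learning with errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fitting a generalized linear model (GLM) to $N$ examples leads to the problem
\begin{equation}\label{prob}
\min_{x\in\R^d}~F(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\phi_i(a_i^Tx),
\end{equation}
with data vectors $a_i\in\R^d$ and smooth, possibly nonconvex losses $\phi_i:\R\to\R$. With $\rho$ denoting a Lipschitz constant of the Hessians, we call $x$ an approximate local solution if
\begin{equation}\label{sosp}
\|\nabla F(x)\|\le\epsilon,\qquad \lambda_{\min}\bigl(\nabla^2F(x)\bigr)\ge-\sqrt{\rho\epsilon}.
\end{equation}
The cubic regularization (CR) method of Nesterov and Polyak \cite{NP} reaches such a point after $\cO(\epsilon^{-3/2})$ steps $x\leftarrow x+\xi$, where
\begin{equation}\label{cr}
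\xi\in\argmin_{\xi}\Bigl\{\xi^T\nabla F(x)+\frac12\xi^T\nabla^2F(x)\xi+\frac\rho6\|\xi\|^3\Bigr\}.
\end{equation}

Each exact step reads all $N$ components, and subsampling reduces this cost. Zhang, Xiao and Zhang \cite{ZXZ} analyzed subsampled CR when the component Hessians are Lipschitz in the Frobenius norm. They justified that assumption by the low rank of component Hessians in practice, and they closed by suggesting that the overall cost can be lowered further for problems such as GLMs. This raises a basic question. \emph{How many samples are needed when the components have the form \eqref{prob}, so that their Hessians have rank at most one?}

Throughout, the vectors $a_i$ are given and the losses are black boxes. A \emph{sample} is a query $(i,t)$, answered by $(\phi_i(t),\phi_i'(t),\phi_i''(t))$. For $a_i\ne0$ this is equivalent to evaluating $f_i$, $\nabla f_i$ and $\nabla^2f_i$ at a point. Every sample is counted, whichever derivatives are used. We find that the answer depends on how much computation is allowed between samples.

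\subsection{Related works}

The adaptive method of \cite{ZXZ} uses $\cO(N+N^{2/3}\epsilon^{-3/2})$ Hessians and a larger number of gradients. When all samples are counted, variance-reduced CR needs $\tO(N+N^{4/5}\epsilon^{-3/2})$ \cite{ZXG,ZXZ}. The two trust-region methods of Shen et al.\ \cite{STR} together give
\begin{equation}\label{best}
\tO\bigl(N+\min\{N^{1/2}\epsilon^{-2},\,N^{3/4}\epsilon^{-3/2}\}\bigr).
\end{equation}
Following \cite{CDHS,EKZ,PTJ}, Wu et al.\ \cite{Wu} proved that $\Theta(N+N^{3/4}\epsilon^{-3/2})$ is the complexity of reaching $\|\nabla F\|\le\epsilon$ for general components with Lipschitz Hessians, even with unrestricted computation. Zhou \cite{QZ} treats the Hessian-vector oracle. The hard instances in these papers are not GLMs.\footnote{As summarized in \cite{Wu}, the paper \cite{PKT} reports $N+\tO(N^{1/2}\epsilon^{-3/2})$ samples when the gradients are also smooth. Read as a uniform bound under Assumption~\ref{ass}, that rate conflicts with Theorem~\ref{thm:info} at $N=\epsilon^{-3}$. We do not use it.}

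Our upper bound combines an approximate form of Ekeland's principle \cite{Ek} with multilevel Monte Carlo \cite{He}. Its invariant is close to the ``unreachability'' used by Hollender and Zampetakis \cite{HZ} in dimension two.

Our lower bounds borrow several ideas. Hiding a bit in a weakly biased table of signs is due to Peng, Tang and Jia \cite{PTJ} and is also used in \cite{Wu}. Verifiable checkpoints underlie cryptographic hardness results for local search \cite{HY,EFKP}. Penalties that simulate circuits appear in \cite{FGHS}, and periodic ridge functions are linked to lattice problems in \cite{SZB}. Cryptographic gaps in sample complexity are known in learning theory \cite{DGR}. We know of no earlier such gap for finding stationary points from exact derivatives.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Result & Components & Computation & Samples\\ \hline
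CR \cite{NP} & general & polynomial & $\cO(N\epsilon^{-3/2})$\\ \hline
\cite{ZXG,ZXZ} & general & polynomial & $\tO(N+N^{4/5}\epsilon^{-3/2})$\\ \hline
\cite{STR} & general & polynomial & $\tO(N+\min\{N^{1/2}\epsilon^{-2},N^{3/4}\epsilon^{-3/2}\})$\\ \hline
\cite{Wu} & general, no bound $L$ & unrestricted & $\Omega(N+N^{3/4}\epsilon^{-3/2})$\\ \hline
Theorem~\ref{thm:upper} & GLM & unrestricted & $\tO(N+N^{3/4}\min\{N,d\}^{1/4}\epsilon^{-1})$\\ \hline
Theorem~\ref{thm:info} & GLM & unrestricted & $\ge N^{3/4}\epsilon^{-1+\delta}$\\ \hline
Theorem~\ref{thm:comp} & GLM & polynomial & $\ge\epsilon^\delta\min\{N^{1/2}\epsilon^{-2},N^{3/4}\epsilon^{-3/2}\}$\\ \hline
\end{tabular}
\caption{Total sample complexities; $\tO$ hides logarithms. The last two rows need small $\epsilon$ and $\epsilon^{-\delta}\le N\le\epsilon^{-4+\delta}$, and hold with $d\le\epsilon^{-\delta}$. The last row needs Assumption~\ref{ass:lwe}.}
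\label{tab}
\end{table}

\subsection{Contributions and outline}

Table~\ref{tab} lists our results. First, with unrestricted computation the exponent of $1/\epsilon$ for GLMs drops from $3/2$ to $1$, in every dimension. The method uses function values and a single CR step.

Second, in the range $\epsilon^{-\delta}\le N\le\epsilon^{-4+\delta}$ and for $d\le\epsilon^{-\delta}$, its cost $N^{3/4}\epsilon^{-1}$ is optimal up to a factor $\epsilon^{-\cO(\delta)}$.

Third, in the same range and assuming the hardness of learning with errors (LWE), the general bound \eqref{best} is optimal for GLMs among polynomial-time algorithms, again up to $\epsilon^{-\cO(\delta)}$. This is a bound on samples, and it holds however large the polynomial is. For $N\le\epsilon^{-2}$ the two complexities differ by about $\epsilon^{-1/2}$.

Section~\ref{sec:upper} describes and analyzes the method. Section~\ref{sec:lower} derives both lower bounds from one construction. Section~\ref{sec:disc} discusses limitations. Three supporting lemmas are proved in the appendices.

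\section{Multilevel variance reduction with one cubic step}\label{sec:upper}

A GLM is determined by $N$ functions of one variable, so it can be learned to low accuracy on a large ball at modest cost. Algorithm~\ref{alg} minimizes such a model globally and then repeats on a smaller ball with higher accuracy.

\begin{assumption}\label{ass}
For every $i$ we have $\|a_i\|\le1$ and $|\phi_i''|\le L$, and $\phi_i''$ is $\rho$-Lipschitz. Moreover $F(0)-\inf F\le\Delta$.
\end{assumption}

Then $\nabla f_i$ is $L$-Lipschitz and $\nabla^2f_i$ is $\rho$-Lipschitz in the Frobenius norm, as in \cite{ZXZ}.

Fix a failure probability $\delta_0\in(0,1)$. Let $K$ be the least positive integer with $16^{-K}\Delta\le\epsilon^{3/2}/(100\sqrt\rho)$, and put
\[
\hat d=d\log\bigl(1+4\cdot10^4N^{1/4}\sqrt{L\Delta}/\epsilon\bigr)+\log(2K/\delta_0).
\]
Let $J$ be the largest nonnegative integer with $3\hat d\,16^J\le N$, or $J=0$ if there is none. Given a center $\bar x$ and an accuracy $\zeta$, let $\phi_i^j$ be the piecewise linear interpolant of $\phi_i$ on the grid $a_i^T\bar x+w_j\Z$, where $w_j=2^j\sqrt{\zeta/L}$. The model is
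\begin{equation}\label{model}
\hat F(x)=\frac1N\sum_{i=1}^N\phi_i^J(a_i^Tx)+\sum_{j=0}^{J-1}\frac1{|\cS_j|}\sum_{i\in\cS_j}\bigl(\phi_i^j-\phi_i^{j+1}\bigr)(a_i^Tx),
\end{equation}
where $\cS_j$ consists of $\lceil4^{j-J}N\rceil$ independent uniform indices. The coarsest grid plays the role of the snapshot in variance reduction.

\begin{algorithm2e}[t]
\caption{Multilevel search with one CR step.}\label{alg}
{\it Input:} the vectors $a_i$ and the parameters $L,\rho,\Delta,\epsilon,\delta_0$.\\
Set $x^0=0$, $\Delta_k=16^{-k}\Delta$, $\epsilon_k=(1-2^{-k})\epsilon/60$ and $R_k=\Delta_k/(\epsilon_{k+1}-\epsilon_k)$.\\
\For{$k=0,\dots,K-1$}{
Build \eqref{model} on the ball of radius $R_k$ around $\bar x=x^k$, with $\zeta=\Delta_{k+1}/2$.\\
$x^{k+1}\in\argmin\bigl\{\hat F(x)+\epsilon_{k+1}\|x-x^k\|:\ \|x-x^k\|\le R_k\bigr\}$.
}
{\it Output:} $x^K+\xi$, where $\xi$ solves \eqref{cr} at $x^K$.
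\end{algorithm2e}

\subsection{Convergence analysis}

The first lemma gives the accuracy and cost of the model. It is proved in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
If $R/w_0\le700\sqrt{L\Delta}/\epsilon$, then with probability at least $1-\delta_0/K$ we have $|\hat F-F|\le\zeta$ on the whole ball of radius $R$ around $\bar x$. Building $\hat F$ on this ball takes $\cO(N+N^{3/4}\min\{N,\hat d\}^{1/4}R/w_0)$ samples.
\end{lemma}

\begin{lemma}\label{lem:inv}
If each model in Algorithm~\ref{alg} has error at most $\zeta$ on its ball, then for $0\le k\le K$,
\begin{equation}\label{inv}
F(x)+\epsilon_k\|x-x^k\|\ge F(x^k)-\Delta_k\qquad\text{for all }x\in\R^d.
\end{equation}
\end{lemma}
\begin{proof}
The case $k=0$ is part of Assumption~\ref{ass}. Suppose \eqref{inv} holds for $k$, and let $P(x)=F(x)+\epsilon_{k+1}\|x-x^k\|$. Inside the ball, the accuracy of the model gives $P(x)\ge P(x^{k+1})-\Delta_{k+1}$. Outside it, \eqref{inv} and the choice of $R_k$ give $P(x)\ge F(x^k)=P(x^k)$, so the same inequality holds. Subtracting $\epsilon_{k+1}\|x^{k+1}-x^k\|$ and using the triangle inequality gives \eqref{inv} for $k+1$.
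\end{proof}

\subsection{Bounding the sample complexity}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} satisfies \eqref{sosp} with probability at least $1-\delta_0$. The number of samples is
\[
\cO\Bigl(NK+N^{3/4}\min\{N,\hat d\}^{1/4}\frac{\sqrt{L\Delta}}{\epsilon}\Bigr),
\]
and only the last $N$ of them use derivatives. No bound on the running time is claimed.
\end{theorem}
\begin{proof}
At stage $k$ we have $R_k=120\cdot8^{-k}\Delta/\epsilon$ and $w_0=4^{-k}\sqrt{\Delta/(32L)}$. Hence $R_k/w_0\le700\cdot2^{-k}\sqrt{L\Delta}/\epsilon$. Summing the costs in Lemma~\ref{lem:model} gives the sample bound, and all models are accurate with probability at least $1-\delta_0$.

By \cite{NP}, the step \eqref{cr} satisfies
\[
F(x+\xi)\le F(x)-\tfrac{\rho}{12}\|\xi\|^3,\qquad
\|\nabla F(x+\xi)\|\le\rho\|\xi\|^2,\qquad
\nabla^2F(x+\xi)\succeq-\tfrac32\rho\|\xi\|I.
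\]
Write $\|\xi\|=t\sqrt{\epsilon/\rho}$. The first inequality and \eqref{inv} with $k=K$ give $t^3/12\le1/100+t/60$, so $t<2/3$. The other two inequalities now give \eqref{sosp}.
\end{proof}

\section{Lower bounds on the sample complexity}\label{sec:lower}

Fix $\delta\in(0,1)$ and consider the range
\begin{equation}\label{range}
\epsilon^{-\delta}\le N\le\epsilon^{-4+\delta}.
\end{equation}
A randomized algorithm \emph{succeeds with $m$ samples} if it uses at most $m$ samples and, with probability at least $2/3$, outputs $x$ with $\|\nabla F(x)\|\le\epsilon$. This is required on every $N$-component instance of Assumption~\ref{ass} with $L=\rho=\Delta=1$ and $d\le\epsilon^{-\delta}$. The task is weaker than \eqref{sosp}.

\begin{theorem}\label{thm:info}
For every $\delta\in(0,1)$ there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $N$ as in \eqref{range}, no algorithm succeeds with $N^{3/4}\epsilon^{-1+\delta}$ samples.
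\end{theorem}

A \emph{polynomial-time algorithm} is a probabilistic Turing machine that receives rational vectors $a_i$ and an integer $1/\epsilon$, and runs in time polynomial in $1/\epsilon$ and the input length. It samples at rational points and receives as many digits of each answer as it requests.

\begin{assumption}[LWE]\label{ass:lwe}
There are primes $q=q(n)\in[n^3,2n^3]$ and distributions $\mathcal D_n$ on $\Z\cap[-n,n]$ with the following property. Let $A$ be uniform in $\Z_q^{n^3\times n}$, and let $\theta$ and $e$ have independent entries from $\mathcal D_n$. No family of polynomial-size randomized circuits recovers $\theta$ from $(A,\,A\theta+e\bmod q)$ with probability at least $1/2$ for infinitely many $n$.
\end{assumption}

With truncated discrete Gaussians, this is the standard assumption of Regev \cite{Re} in its short-secret form \cite{ACPS}.

\begin{theorem}\label{thm:comp}
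Suppose Assumption~\ref{ass:lwe} holds. For every $\delta\in(0,1)$ and every polynomial-time algorithm there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $N$ as in \eqref{range}, the algorithm does not succeed with $\epsilon^\delta\min\{N^{1/2}\epsilon^{-2},N^{3/4}\epsilon^{-3/2}\}$ samples.
\end{theorem}

Both proofs use a tree with a random key at each node. The key of a node equals the sum of its children's keys plus a public offset. We build a function of few variables whose stationary points all reveal the root key. One way to learn that key is to read all the leaves. Another is to attack the test that recognizes a key. The attack will cost many samples in Theorem~\ref{thm:info} (Case I), and will require solving LWE in Theorem~\ref{thm:comp} (Case II).

\subsection{A function whose stationary points reveal a key}

Let $H$ be a large constant, and let $B$ be a power of two that is sufficiently large in terms of $H$. We write $C_H$ for constants depending only on $H$. We write $\poly$ for quantities bounded by $B^c$ with an \emph{absolute} constant $c$; these absorb factors $C_H$. Put $b=\lceil B^{1-1/H}\rceil$, $\lambda_\ell=B^{\ell+1}$, and
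\[
\text{Case I: } n=1,\ h_\ell=1;\qquad\quad
\text{Case II: } n=\lfloor B^{1/(3H)}\rfloor,\ h_\ell=B^\ell.
\]
Let $\Lambda=\lambda_H/h_H$, so that $\lambda_\ell/h_\ell\le\Lambda$ for $\ell\le H$.

Let $\sS$ be the distribution function of the $\mathrm{Beta}(4H,4H)$ law. It is a $C^{4H-1}$ piecewise polynomial step from $0$ to $1$ on $[0,1]$, symmetric about $1/2$ and concave on $[1/2,\infty)$. Define a ramp, a cutoff and, for $\kappa\in[0,1)$, a \emph{well}:
\[
\sR(t)=\int_{-\infty}^t\sS,\qquad \cut(t)=\sS(t+3)-\sS(t-2),\qquad
\omega_\kappa(t)=\frac{d}{dt}\Bigl[\cut(t)\Bigl(\frac{(t-\kappa)^3}3-11t\Bigr)\Bigr].
\]
Both $\omega_\kappa$ and the displayed antiderivative vanish outside $[-3,3]$. Also
\begin{equation}\label{well}
11+\omega_\kappa(t)=(t-\kappa)^2\ \text{ for }|t|\le2,\qquad 11+\omega_\kappa(t)\ge1\ \text{ otherwise}.
\end{equation}
Indeed, $11+\omega_\kappa$ is a convex combination of $11$ and $(t-\kappa)^2$, plus a nonnegative term involving $\cut'$.

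\paragraph{Tree and variables.}
Take the complete $b$-ary tree with leaves at level $0$ and root at level $H$. The parent of $v$ is $v^+$, and $\ell$ denotes the level of the node or register under discussion. The root has \emph{start time} $s_\rt=0$, and the $j$th child of $v$ has start time $s_v+(j+1)\lambda_\ell$, for $1\le j\le b$. Each node has a dyadic \emph{key} $r_v\in[0,1)^n$, placed at the point
\[
p_v=s_v\one+\lambda_\ell r_v.
\]
The \emph{offset} of an internal node is $o_v=r_v-\sum_{w^+=v}r_w$.

All $j$th children at level $\ell$ share one \emph{register}, and the root has its own. Distinct nodes of a register have start times at least $\lambda_{\ell+2}$ apart. A register holds a \emph{head} $u\in\R^n$ and a scalar $\gamma$, which defines the \emph{flag} $g=(\gamma/\lambda_\ell)\,\cut(\gamma/\lambda_\ell)$. We write $u_v,\gamma_v,g_v$ for the contents of the register of $v$. There is one more variable, the \emph{clock} $s$. The total number of variables is $1+(Hb+1)(n+1)\le B$.

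\paragraph{Locks.}
Each register has a \emph{lock} $V:\R^n\to[0,B^{1/H}/32]$ that recognizes its keys. For every node $v$ of the register we require
\begin{equation}\label{lock}
\min\{V(u),1\}=\min\bigl\{\|u-p_v\|^2/h_\ell^2,\,1\bigr\}\qquad\text{if }\|u-s_v\one\|_\infty\le4b\lambda_{\ell+1}.
\end{equation}
A lock must also be a constant plus at most $B$ functions $\beta(a^Tu/h_\ell)$, where $\|a\|\le1$ and the derivatives of $\beta$ of orders $0,\dots,3H+1$ are bounded by $C_H$. In Case I, by \eqref{well}, we can take
\begin{equation}\label{needle}
V(u)=11+\sum_v\omega_{p_v-\lfloor p_v\rfloor}\bigl(u-\lfloor p_v\rfloor\bigr),
\end{equation}
with the sum over the nodes of the register. The lock for Case II is given in Section~\ref{sec:caseII}.

\paragraph{Tethers.}
Tethers pull a head to its key once the children's heads are at theirs. For a register of level $\ell\ge1$, let $X=u-B\sum u'$, summed over the $b$ heads of level $\ell-1$. For a node $v$ of the register, let $X_v=p_v-B\sum_{w^+=v}p_w$. This vector depends on the keys only through $o_v$. With $\mathsf r(t)=h_\ell\sR(t/h_\ell+1/2)$ and $W=10b\lambda_{\ell+1}$, define for $1\le k\le n$
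\[
C_k(t)=\sum_v\bigl[2\mathsf r(t-X_{v,k})-\mathsf r(t-X_{v,k}-W)-\mathsf r(t-X_{v,k}+W)\bigr].
\]
Each summand is a rounded copy of $\min\{|t-X_{v,k}|-W,0\}$. For a register of level $0$, let $X=u$, $X_v=p_v$, and
\begin{equation}\label{leaf}
C_k(t)=\sum_v\omega_{8r_{v,k}/B^2}\bigl(8(t-s_v)/B^3\bigr).
\end{equation}
In both cases the summands have disjoint supports, $|C_k|\le B^2\lambda_\ell$, $|C_k'|\le1$, and
\begin{equation}\label{tether}
\operatorname{sign}(t)\,C_k'(X_{v,k}+t)\ge B^{-6}\min\{1,|t|/h_\ell\}\qquad\text{for }|t|\le5b\lambda_{\ell+1}.
\end{equation}

\paragraph{Schedule.}
The local time of $v$ is $t_v=(s-s_v)/\lambda_\ell$. Abbreviate $[a]_v=\sS(t_v-a)$ and define the following functions of $s$:
\begin{gather*}
\chi_v=[0]_{v^+}-[b+6]_{v^+},\qquad \alpha_v=[1]_{v^+}-[b+5]_{v^+},\qquad \tau_v=[b+2]_v-[b+4]_v,\\
\Psi_v=\lambda_\ell\bigl(4\sR(t_v-b-3)-4\sR(t_v-2bB)+B^2[b+4]_v\bigr),\qquad \psi_v=(1-[b+4]_{v^+})\Psi_v.
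\end{gather*}
Note that $0\le\Psi_v\le2B^2\lambda_\ell$. For the root, set $\chi_v=\alpha_v=1$, $\psi_v=\Psi_v$ and $g_{v^+}=0$. With $\mu=B^{-5}$, $D=B^{11}$ and $\eta=B^{-21}$, let
\begin{align*}
G_0=-s+\sum_{\text{registers}}\mu\lambda_\ell g
+\sum_v\Bigl[&\psi_v(1-g_v)-2\mu\lambda_\ell\alpha_vg_v\\
&+D\lambda_\ell\chi_vg_v(1-g_{v^+})V(u_v)+\mu\tau_v\sum_{k=1}^nC_k(X_k)\Bigr],
\end{align*}
where $V$, $C_k$ and $X$ belong to the register of $v$. Informally, $g_v=1$ claims that node $v$ is solved. The lock term penalizes a false claim unless the parent is also claimed. The term with $\psi_v$ pushes the clock back when $v$ is overdue.

There is a power $P=\poly$ of $B$ such that, everywhere, $|\partial_sG_0|$, $|\partial_\gamma G_0|$ and $\|\nabla\partial_\gamma G_0\|$ are at most $P$, and $|\partial_{u_k}G_0|\le P\Lambda$. With $\nu=\eta/(BP)$ we add \emph{walls}:
\begin{align*}
G=G_0&+4BP\Lambda\bigl[\sR(s-\lambda_{H+1})+\sR(-s)\bigr]
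+\sum_{\text{registers}}2P\nu\Bigl[\sR\Bigl(\frac{\gamma-\lambda_\ell}\nu\Bigr)+\sR\Bigl(\frac{-\gamma}\nu\Bigr)\Bigr]\\
&+\sum_{\text{registers}}\sum_{k=1}^n2P\Lambda\bigl[\sR(u_k-s-2b\lambda_{\ell+1})+\sR(s-u_k-2b\lambda_{\ell+1})\bigr].
\end{align*}

\begin{lemma}\label{lem:land}
Every point with $\|\nabla G\|\le\eta$ satisfies $\|u_\rt-p_\rt\|<h_H$.
\end{lemma}
\begin{proof}
\emph{Step 1: the walls.} At full slope, each wall dominates all other terms in the derivative with respect to the variable it confines. Hence $-1\le s\le\lambda_{H+1}+1$, $|u_k-s|\le2b\lambda_{\ell+1}+1$ and $-\nu\le\gamma\le\lambda_\ell+\nu$. Project each $\gamma$ onto $[0,\lambda_\ell]$. This changes each partial derivative of $G_0$ by at most $BP\nu=\eta$. We work at the projected point, where $g=\gamma/\lambda_\ell\in[0,1]$ and
\begin{equation}\label{kkt}
|\partial_sG|,\,|\partial_{u_k}G|\le2\eta,\qquad
g>0\Rightarrow\partial_\gamma G_0\le2\eta,\qquad
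g<1\Rightarrow\partial_\gamma G_0\ge-2\eta.
\end{equation}

Call $v$ \emph{present} if $0<t_{v^+}<b+7$, and \emph{active} if $2\le t_{v^+}<b+5$. The root is both. The schedule has the following properties.
\begin{itemize}
\item At most one node per level has $0\le t_v\le b+7$, and such a node is active, with $t_{v^+}\le b+2$ if it has a parent. So each register has at most one present node, and the parent of a present node is active.
\item The functions $\chi_v,\alpha_v$ and their derivatives vanish unless $v$ is present. The functions $\tau_v,\psi_v$ and their derivatives vanish unless $v$ is active. Active nodes have $\chi_v=\alpha_v=1$.
\item A present node has $|s-s_v|\le(b+5)\lambda_{\ell+1}$. So \eqref{lock} applies to $u_v$, and the walls of this head vanish on the ball $\mathcal U_v=\{u:\|u-p_v\|<h_\ell\}$.
\end{itemize}
The tether terms contribute at most $\mu(1+B)$ in absolute value to any $\partial_{u_k}G$.

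\emph{Step 2: the flags.} For a present node $v$,
\[
\partial_{\gamma_v}G_0=\mu(1-2\alpha_v)-\frac{\psi_v}{\lambda_\ell}+D\chi_v(1-g_{v^+})V(u_v)-\frac DB\sum_{w^+=v}\chi_wg_wV(u_w).
\]
The last term has absolute value at most $D/16$, and $\mu+\psi_v/\lambda_\ell\le D/16$. With \eqref{kkt} this gives three facts.
\begin{itemize}
\item[(a)] If $\chi_v<1$, then $g_v=0$. Indeed $\alpha_v=\psi_v=0$ and no child is present, so the derivative is at least $\mu$.
\item[(b)] If $g_v>0$ and $g_{v^+}\le1/2$, then $u_v\in\mathcal U_v$. Indeed $\chi_v=1$ and $DV(u_v)/2\le D/8+2\eta$, so $V(u_v)<1$.
\item[(c)] If $v$ is active, and either $g_{v^+}=1$ or $\|u_v-p_v\|_\infty\le2B^{-9}h_\ell$, then $g_v=1$. Indeed the derivative is at most $-\mu+4nB^{-7}<-2\eta$.
\end{itemize}
Suppose $v$ is active, $g_{v^+}\le1/2$ and $g_v>1/2$. By (b), the lock is quadratic at $u_v$ and the walls vanish there. The bound on $\partial_{u_k}G$ gives $D\lambda_\ell|u_{v,k}-p_{v,k}|/(2h_\ell^2)\le1$, so
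\begin{equation}\label{acc}
\|u_v-p_v\|_\infty\le2h_\ell/D.
\end{equation}
Then $g_v=1$ by (c). By induction from the root, every active node is therefore either \emph{closed} ($g_v=1$) or \emph{open} ($g_v\le1/2$). The parent of an open node is open. A closed node satisfies \eqref{acc} if it is the root or has an open parent.

\emph{Step 3: an open node $v$ with $b+3\le t_v\le b+4$ has an open child.} Suppose it has none; this includes the case of a leaf. Its children are active, hence closed, and they satisfy \eqref{acc}. Thus $X-X_v$ differs from $u_v-p_v$ by at most $B^{-9}h_\ell$ in each coordinate. At this time $\tau_v=1$, and all tether terms of level $\ell+1$ vanish.

Assume $u_{v,k}-p_{v,k}>2B^{-9}h_\ell$ for some $k$. By \eqref{tether}, the tether contributes at least $\mu B^{-15}>2\eta$ to $\partial_{u_k}G$. The lock contributes zero if $g_v=0$, and a nonnegative amount otherwise by (b). The walls also contribute a nonnegative amount. This contradicts \eqref{kkt}. The opposite sign is symmetric, so $\|u_v-p_v\|_\infty\le2B^{-9}h_\ell$. By (c), $v$ is closed, which is a contradiction.

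\emph{Step 4: the clock.} By (a), the terms of $\partial_sG$ containing $\chi_v'$ vanish. By (b) and the dichotomy of Step 2, a lock and a wall never act on the same head. So each head wall has slope at most $\mu(1+B)+2\eta$. The terms containing $\alpha_v'$ or $\tau_v'$ total at most $C_H\mu B^3$. Writing $\varrho$ for the slope of the clock wall, we obtain from \eqref{kkt}
\begin{equation}\label{clock}
|-1+\varrho+\Sigma|\le\tfrac12,\qquad\text{where }\ \Sigma=\sum_{v\text{ open}}(1-g_v)\psi_v'(s).
\end{equation}

Call a node \emph{fading} if $b+4<t_v<b+5$. Let $O$ be the set of open nodes that do not have a fading parent. For $v\in O$,
\[
(1-g_v)\psi_v'\ge2\sS(t_v-b-3)+\tfrac12B^2\sS'(t_v-b-4).
\]
An open node $w\notin O$ has a fading parent $v\in O$, and $(1-g_w)\psi_w'\ge-2B\sS'(t_v-b-4)$. Since $2bB\le B^2/2$, it follows that
\[
\Sigma\ge2\sum_{v\in O}\sS(t_v-b-3).
\]

Suppose some open node $v$ has $t_v>b+3$. Then some node of $O$ has local time at least $b+4$. If $v\notin O$, take its parent. If $v\in O$ and $t_v\ge b+4$, take $v$. Otherwise take the open child from Step 3, whose local time exceeds $B$. Hence $\Sigma\ge2$. Also $s>0$, so $\varrho\ge0$, and \eqref{clock} fails.

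Thus every open node has $t_v\le b+3$, and $\Sigma=0$. Now \eqref{clock} forces $\varrho>0$, so $s>\lambda_{H+1}$ and $t_\rt>B$. The root is therefore closed and satisfies \eqref{acc}.
\end{proof}

\subsection{Conversion to a finite sum}\label{sec:convert}

A \emph{ridge function} is a univariate function of one linear form. The function $G$ contains products of ridge functions, which the next lemma removes by adding variables $y$. Its proof is in Appendix~\ref{app:ridge}. Here $x$ collects the variables of $G$.

\begin{lemma}\label{lem:ridge}
There are $Q=B^c$, with $c$ an absolute constant, and a function
$\widetilde G(x,y)=\sum_{j=1}^{N_0}\varphi_j\bigl(\tilde a_j^T(x,y)\bigr)$
of at most $Q$ variables, with $N_0\le Q$ and $\|\tilde a_j\|\le1$, such that:
\begin{itemize}
\item[(i)] $\|\nabla\widetilde G(x,y)\|\le1/Q$ implies $\|\nabla G(x)\|\le\eta$.
\item[(ii)] $|\varphi_j''|,|\varphi_j'''|\le Q\Lambda$ and $\widetilde G(0)-\inf\widetilde G\le QB^H$.
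\item[(iii)] The vectors $\tilde a_j$ do not depend on the keys. A function $\beta(\cdot/h_\ell)$ that occurs in a lock, or equals $C_k/\lambda_\ell$, enters only through terms $\varphi_j(t)=c_1\beta(c_2t)^2$ or $\varphi_j(t)=c_1\Phi(c_2t)$. Here $\Phi$ is any fixed antiderivative of $\beta$, and $|c_1|\le Q\lambda_\ell$ and $|c_2|\le Q/h_\ell$ do not depend on the keys.
\end{itemize}
\end{lemma}

\paragraph{Secret bits.}
We declare the wells in \eqref{leaf} secret, and in Case I also those in \eqref{needle}. The offsets and the locks of Case II are public. A secret well of node $v$ is centered at one of a known list of \emph{sites}: the single point $s_v$ in \eqref{leaf}, or the integers of $[s_v,s_v+\lambda_\ell)$ in \eqref{needle}.

The square and the compactly supported antiderivative of $\omega_\kappa$ are polynomials of degree at most $6$ in $\kappa$. Their coefficients are known functions supported on $[-3,3]$. At an occupied site, record the binary digits of $1,\kappa,\dots,\kappa^6$; at an empty site, record zeros. Our keys will have at most $(H+1)\log_2B$ binary digits, so each site needs at most $B$ bits. Occupied wells do not overlap, so (iii) gives
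\[
\varphi_j=\varphi_j^0+\sum_\iota e_\iota\varphi_\iota,\qquad e_\iota\in\{0,1\},
\]
where $\varphi_j^0$ and the $\varphi_\iota$ are public. Bits of different terms $j$ are treated as distinct. Each $\varphi_\iota$ has second and third derivatives at most $\poly\cdot\Lambda$. A point lies in the supports associated with at most seven sites, all belonging to one node.

\paragraph{Hiding the bits.}
Suppose $N\ge16N_0$, and let $N_1=16k^2$, where $k$ is the largest integer with $16k^2N_0\le N$. For each bit, independently draw a uniform vector $\sigma_\iota\in\{\pm1\}^{N_1}$ whose entries sum to $2ke_\iota$. Give term $j$ the $N_1$ components with vector $\tilde a_j$ and losses
\[
\frac N{N_1}\Bigl(\varphi_j^0+8k\sum_\iota\sigma_{\iota,i}\varphi_\iota\Bigr),\qquad i=1,\dots,N_1.
\]
Set the remaining components to zero. The average of these $N$ components $\tilde f_i$ is exactly $\widetilde G$. A sample \emph{touches} bit $\iota$ if it queries a component of that term at a point in the support of $\varphi_\iota$. The following lemma is proved in Appendix~\ref{app:hide}.

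\begin{lemma}\label{lem:hide}
Let $\bar m=N_1/(50BN_0)^2$. Fix the public data, all bits, and a set $\cE$ of at most $BN_0$ bits. Run an algorithm on the resulting instance, and on the instance in which the bits of $\cE$ are set to zero. The two runs can be coupled so that, with probability at least $0.99$, they agree as long as at most $\bar m$ samples have touched $\cE$.
\end{lemma}

\paragraph{Scaling.}
Enlarge the integer $c$ so that $Q\ge16N_0$, $\bar m\ge N/Q$, and all losses have second and third derivatives at most $Q\sqrt N\Lambda$. Put $\varsigma=(Q^2\epsilon B^H)^{-1}$ and $f_i=Q\epsilon\varsigma\,\tilde f_i(\cdot/\varsigma)$. Then $F(0)-\inf F\le1$. By Lemmas~\ref{lem:land} and~\ref{lem:ridge}, any point with $\|\nabla F\|\le\epsilon$ \emph{locates the root}: after division by $\varsigma$, it satisfies $\|u_\rt-p_\rt\|<h_H$. The bounds $L=\rho=1$ hold if
\begin{equation}\label{scale}
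Q^4\epsilon^2\sqrt N\Lambda B^H\le1\qquad\text{and}\qquad Q^6\epsilon^3\sqrt N\Lambda B^{2H}\le1.
\end{equation}

Let $T=N^{-1/4}\epsilon^{-1}$ in Case I, and $T=\min\{N^{-1/2}\epsilon^{-2},N^{-1/4}\epsilon^{-3/2}\}$ in Case II. Fix a large $H\ge(10c+10)/\delta$, and let $B$ be the largest power of two with $B^{H+4c+1}\le T$. Since $\Lambda=B^{H+1}$ in Case I and $\Lambda=B$ in Case II, \eqref{scale} holds.

By \eqref{range}, $\epsilon^{-\delta/4}\le T\le\epsilon^{-2}$. So $B\to\infty$ as $\epsilon\to0$, and $Q\le B^{5c+5}\le\epsilon^{-\delta}\le N$. In particular the instances have $d\le\epsilon^{-\delta}$. Finally $T\le B^{H+4c+2}$, so
\[
\epsilon^\delta NT\le NB^{H-c-3}\le\bar m\,b^H/B^2.
\]
For both theorems it therefore suffices to rule out success with $\bar m\,b^H/B^2$ samples.

\paragraph{A random path.}
Suppose an algorithm succeeds with this many samples. Independently of the instance, choose a uniform leaf $v_0$, with ancestors $v_1,\dots,v_H$. Level $\ell$ has $b^{H-\ell}$ nodes, so in expectation at most $\bar m\,b^\ell/B^2$ samples touch bits of $v_\ell$. Define the \emph{truncated} algorithm to abort just before this count would exceed $\bar m\,b^\ell/B$ for some $\ell$. By Markov's inequality, on any of our instances whose locks satisfy \eqref{lock},
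\begin{equation}\label{trunc}
\Pr[\text{the truncated algorithm locates the root}]\ge\frac23-\frac{H+1}B.
\end{equation}

\subsection{The case of unrestricted computation}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Use Case I. Draw $r_v^0$ independently and uniformly from $[0,1)\cap\lambda_H^{-1}\Z$. Draw $\theta$ uniformly from the $B^H$ points of $[0,1/B)\cap\lambda_H^{-1}\Z$. Put $r_v=r_v^0+\theta$ on the random path and $r_v=r_v^0$ elsewhere, and count a key outside $[0,1)$ as a failure. For each path and each $\theta$, the laws of $(r_v)$ and $(r_v^0)$ are within total variation distance $(H+1)/B$. By \eqref{trunc}, the truncated algorithm locates the root with probability at least $2/3-o(1)$.

Let $\cE$ consist of the nonzero bits of the nodes on the path. Each ridge term contains at most one occupied site of these nodes, so $|\cE|\le BN_0$. Set these bits to zero. The offsets do not depend on $\theta$, because each internal node of the path has exactly one child on the path. So the run on the zeroed instance is independent of $\theta$, given $r^0$ and the path.

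Condition on that run. The occupied site $\lfloor p_{v_\ell}\rfloor$ of \eqref{needle} takes any given value with probability at most $B^{-\ell}$. Each sample meets at most seven sites. Counting every sample that touches the leaf $v_0$, the expected number of samples touching $\cE$ is at most
\[
\sum_{\ell=0}^H7B^{-\ell}\,\frac{\bar m\,b^\ell}B\le\frac{7(H+1)\bar m}B.
\]
This number therefore exceeds $\bar m$ with probability $o(1)$. The output of the run locates the root with probability at most $2B^{-H}$. By Lemma~\ref{lem:hide}, the run on the true instance locates the root with probability at most $0.01+o(1)$. This is a contradiction.
\end{proof}

\subsection{The case of polynomial time}\label{sec:caseII}

In Case II, let $q=q(n)$ and let $\varpi$ be the power of two in $[16n,32n)$. The keys are $r_v=\varpi z_v/B$ with $z_v\in\{0,\dots,q-1\}^n$. For each level draw a uniform matrix $A_\ell\in\Z_q^{n^2\times n}$, with entries represented in $\{1,\dots,q\}$ and rows $A_{\ell,i}$. For each node draw $e_v$ with independent entries from $\mathcal D_n$, and publish $y_v=A_\ell z_v+e_v\bmod q$.

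Let $\Omega$ be the $1$-periodic function equal to $\sS(8t-1)-\sS(8t-6)$ on $[0,1]$. It vanishes within distance $1/8$ of $\Z$ and equals $1$ at distance at least $1/4$. Put $\bar u_i=A_{\ell,i}u/\|A_{\ell,i}\|_1$, a convex combination of the coordinates of $u$. With sums over the nodes $v$ of the register, the lock is
\begin{align*}
V(u)={}&\sum_{k=1}^n\Bigl[11+\sum_v\sum_{j=0}^{q-1}\omega_0\Bigl(\frac{u_k-s_v}{h_\ell}-\varpi j\Bigr)\Bigr]\\
&+\sum_{i=1}^{n^2}\sum_v\cut\Bigl(\frac{\bar u_i-s_v}{2b\lambda_{\ell+1}}\Bigr)\,
\Omega\Bigl(\frac{\|A_{\ell,i}\|_1(\bar u_i-s_v)}{q\varpi h_\ell}-\frac{y_{v,i}}q\Bigr).
\end{align*}
It uses only public data. It has the required ridge form and derivative bounds, because $\|A_{\ell,i}\|_1\le q\varpi$. Also $0\le V\le C_Hn+n^2\le B^{1/H}/32$.

\begin{lemma}\label{lem:lwe}
With probability $1-o(1)$ over the matrices, all these locks satisfy \eqref{lock}, whatever the keys and errors.
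\end{lemma}
\begin{proof}
For a fixed nonzero $z\in\Z_q^n$, all entries of $A_\ell z$ lie within $q/3$ of $q\Z$ with probability at most $(3/4)^{n^2}$. By a union bound, with probability $1-o(1)$ this happens for no $z$ and no $\ell$. Assume this event.

In the region of \eqref{lock} only node $v$ contributes, and its cutoffs equal $1$. By \eqref{well}, the first sum is below $1$ exactly when $\|u-p'\|<h_\ell$ for some $p'=s_v\one+\varpi h_\ell z'$ with $z'\in\{0,\dots,q-1\}^n$. It then equals $\|u-p'\|^2/h_\ell^2$. For such $u$, the $i$th argument of $\Omega$ is, modulo $1$, within $1/16+n/q\le1/12$ of $A_{\ell,i}(z'-z_v)/q$. If $z'=z_v$, every $\Omega$-term vanishes. Otherwise some argument has distance more than $1/4$ from $\Z$, and $V(u)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose a polynomial-time algorithm succeeds for a sequence of pairs $(N,\epsilon)$ with $\epsilon\to0$. Then $n\to\infty$, and $N$, $1/\epsilon$ and $B^H$ are bounded by a fixed polynomial in $n$. We build circuits for LWE in which $(N,\epsilon)$, $q$ and a sufficiently accurate table of $\mathcal D_n$ are hardwired.

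Split the first $(H+1)n^2$ rows of an LWE instance into blocks $(A_\ell,\,A_\ell\theta+e_\ell)$. Draw the random path and independent uniform vectors $z_v^0\in\{0,\dots,q-1\}^n$. Implicitly set $z_v=z_v^0+\theta$ on the path and $z_v=z_v^0$ elsewhere, again counting keys out of range as a failure. For each path and each $\theta$, the laws of $(z_v)$ and $(z_v^0)$ are within total variation distance $(H+1)n^2/q=o(1)$. By Lemma~\ref{lem:lwe} and \eqref{trunc}, the truncated algorithm locates the root of this instance with probability at least $2/3-o(1)$.

The circuit can compute all public data. The offsets do not depend on $\theta$. On the path,
\[
y_{v_\ell}=A_\ell z_{v_\ell}^0+(A_\ell\theta+e_\ell)\bmod q.
\]
Off the path, the circuit knows $z_v$ and draws $e_v$ itself. It also knows every secret bit except those of the leaf $v_0$, of which there are at most $BN_0$. It sets them to zero and simulates the truncated algorithm. This takes polynomial time: the losses are piecewise polynomials of bounded degree, with polynomially many pieces and rational data of polynomial length.

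At most $\bar m/B$ samples touch $v_0$. By Lemma~\ref{lem:hide}, the simulation locates the root with probability at least $2/3-0.01-o(1)>1/2$. Rounding $u_\rt/(\varpi h_H)$ to the nearest integer vector then gives $z_\rt$, and hence $\theta=z_\rt-z_\rt^0$. This contradicts Assumption~\ref{ass:lwe}.
\end{proof}

\section{Discussion}\label{sec:disc}

For GLMs with black-box losses, in the range \eqref{range} and dimension at most $\epsilon^{-\delta}$, we have determined two sample complexities up to factors $\epsilon^{-\cO(\delta)}$. With unrestricted computation it is $N^{3/4}\epsilon^{-1}$. In polynomial time, under LWE, it is $\min\{N^{1/2}\epsilon^{-2},N^{3/4}\epsilon^{-3/2}\}$. Theorem~\ref{thm:upper} shows that no argument based on information alone can prove the second bound.

The lower bounds count values, gradients and Hessians together. They do not restrict the number of Hessians alone, which was the main measure in \cite{ZXZ}. They also use losses that differ between components, and say nothing about a fixed known loss.

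Two questions remain open. In high dimension, the dependence on $N$ with unrestricted computation lies between $N^{3/4}$ and $N$, and we do not know the correct power. We also do not know whether LWE can be replaced by an arbitrary one-way function; our reduction uses linearity to shift all keys on a path at once.

\appendix
\section{Proof of Lemma~\ref{lem:model}}\label{app:model}
\begin{proof}
Linear interpolation gives $|\phi_i^j-\phi_i|\le Lw_j^2/8$ and, almost everywhere, $|(\phi_i^j)'-\phi_i'|\le Lw_j$. So $\phi_i^j-\phi_i^{j+1}$ is bounded by $4^j\zeta$ and is $3Lw_j$-Lipschitz. The mean of $\hat F(x)$ is $\frac1N\sum_i\phi_i^0(a_i^Tx)$, which is within $\zeta/8$ of $F(x)$. This settles the accuracy when $J=0$.

Let $J\ge1$ and $Z=\hat F-\mathbb E\hat F$. Since $\sum_{j<J}16^j/|\cS_j|\le16^J/(3N)$, Hoeffding's inequality gives
\[
\Pr\bigl[|Z(x)|>\zeta/2\bigr]\le2\exp\Bigl(-\frac{3N}{8\cdot16^J}\Bigr)\le2e^{-\hat d}
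\]
for each $x$. The function $Z$ is Lipschitz with constant $6Lw_J\le6N^{1/4}Lw_0$. The ball has a net of radius $w_0/(24N^{1/4})$ with at most $(1+48N^{1/4}R/w_0)^d$ points. A union bound gives $|Z|\le3\zeta/4$ on the ball, except with probability $\delta_0/K$.

Each interpolant $\phi_i^j$ needs $\cO(1+R/w_j)$ values, and $|\cS_j|\le2\cdot4^{j-J}N$. The total is $\cO(N+2^{-J}NR/w_0)$. Finally, $2^{-J}\le\min\{1,2(3\hat d/N)^{1/4}\}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}
\begin{proof}
The term $-s$ and the walls are already ridge functions, with second and third derivatives at most $\poly\cdot\Lambda$. Their sum vanishes at the origin and is at least $-\lambda_{H+1}-1$.

In the rest of $G$, group the nodes by their register and their parent's register, and expand the products. This gives $\poly$ many terms of the form
\begin{equation}\label{prod}
c_0\lambda\prod_{i=1}^k\beta_i(t_i),\qquad t_i=l_i^Tx/\sigma_i,\qquad 1\le k\le4.
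\end{equation}
Here $\lambda=\lambda_\ell$ and $h=h_\ell$ for some level $\ell$. At most one factor comes from a lock or a tether, and it has scale $\sigma_i=h$. The others are flags or schedule functions; they have scale $\sigma_i=\lambda$ and vanish at the origin. After dividing the factors by a fixed power of $B$, we have $|\beta_i|\le1$. The quantities $|c_0|$, $\|l_i\|$ and the derivatives of $\beta_i$ up to order $3H+1$ are at most $\poly$.

\emph{Replacing a product.} Choose rational numbers $\pi_0,\dots,\pi_{3H}$ such that $\sum_j\pi_jj^a$ equals $1$ for $a=1$ and $0$ for all other $a\in\{0,\dots,3H\}$. For a factor $\beta$ with antiderivative $\Phi$, put
\[
\Gamma(t,z)=B\sum_{j=0}^{3H}\pi_j\Phi(t+jz/B),\qquad U(t,z)=\tfrac12z^2+\tfrac12\beta(t)^2-\Gamma(t,z).
\]
Everywhere, $\Gamma(t,0)=0$ and $|\partial_z\Gamma|\le C_H$. For $|z|\le C_H$, Taylor's theorem gives
\begin{equation}\label{taylor}
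U=\tfrac12(z-\beta)^2+\cO(\varepsilon_*),\qquad
\partial_zU=z-\beta+\cO(\varepsilon_*),\qquad
\partial_tU=-\beta'\,\partial_zU+\cO(\varepsilon_*),
\end{equation}
where $\varepsilon_*=\poly\cdot B^{-3H}$. By polarization, the function
\[
\Pi(z)=\frac1{2^kk!}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\,(e^Tz)^k\,\cut(e^Tz/4)
\]
equals $z_1\cdots z_k$ on $[-2,2]^k$. It and its first three derivatives are bounded by $C_H$. For each factor introduce a new variable $y_i$, write $z_i=y_i/\sigma_i$, and replace \eqref{prod} by
\begin{equation}\label{repl}
c_0\lambda\,\Pi(z)+\sum_{i=1}^k\frac{M\lambda\sigma_i}h\,U_i(t_i,z_i).
\end{equation}
Here $M$ is a sufficiently large absolute power of $B$; in the proof of (i), the symbol $\poly$ does not involve $M$. Since $H$ is large, we may assume $\varepsilon_*\le(M\lambda_H)^{-2}$. The resulting function $\widetilde G$ is a sum of $\poly$ many ridge functions. Dividing the linear forms by a fixed power of $B$ gives $\|\tilde a_j\|\le1$. Property (iii) can be read off from \eqref{repl}.

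\emph{Property (i).} Suppose $\|\nabla\widetilde G\|\le1/M$. The derivative with respect to $y_i$ gives
\begin{equation}\label{yi}
\Bigl|\frac{c_0\lambda}{\sigma_i}\,\partial_i\Pi+\frac{M\lambda}h\,\partial_zU_i\Bigr|\le\frac1M.
\end{equation}
Hence $|\partial_zU_i|\le\poly\cdot h/(M\sigma_i)$, and in particular $|z_i|\le C_H$. By \eqref{taylor},
\[
|z_i-\beta_i(t_i)|\le\poly\cdot\frac h{M\sigma_i}\le\frac12,
\]
so $\partial_i\Pi=\prod_{j\ne i}z_j$. By \eqref{taylor} and \eqref{yi}, the gradient of \eqref{repl} with respect to $x$ is
\[
\sum_i\frac{M\lambda}h\,\partial_tU_i\;l_i=\sum_i\frac{c_0\lambda}{\sigma_i}\,\beta_i'(t_i)\Bigl(\prod_{j\ne i}z_j\Bigr)l_i+\cO(\poly/M).
\]
Replacing $z_j$ by $\beta_j(t_j)$ in the $i$th summand changes it by at most $\poly\cdot\lambda h/(M\sigma_i\sigma_j)$. This is at most $\poly/M$, because $\sigma_i\sigma_j\ge\lambda h$ for $i\ne j$. After these replacements the sum is the gradient of \eqref{prod}. Summing over all products gives $\|\nabla G(x)\|\le\poly/M\le\eta$.

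\emph{Property (ii).} Since $\sigma_i\ge h\ge1$, the second and third derivatives of every ridge function in \eqref{repl} are at most $\poly\cdot\lambda/h\le\poly\cdot\Lambda$. We have $U\ge\frac12z^2-C_H|z|\ge0$ for large $|z|$, and $U\ge-\cO(\varepsilon_*)$ otherwise. So \eqref{repl} is at least $-\poly\cdot\lambda$. At the origin $U_i=\frac12\beta_i(0)^2$, which vanishes unless $\sigma_i=h$. So \eqref{repl} is at most $\poly\cdot\lambda$ there. This proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
\begin{proof}
Use the same internal randomness and the same sign vectors in both runs, except for the bits of $\cE$ that equal $1$. The answer to a sample depends on one entry of $\sigma_\iota$ for each bit that it touches, and on no other signs. By exchangeability, we may draw each $\sigma_\iota$ as a sequence in advance and assign its $j$th value to the $j$th distinct entry inspected. It then suffices to couple the first $\lfloor\bar m\rfloor$ values of each sequence.

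Suppose $j<N_1/4$ values have been drawn, of which $a$ are positive. For bit value $e$, the next one is positive with probability
\[
P_e=\frac{N_1/2+ke-a}{N_1-j}.
\]
We have $P_0\in[1/3,2/3]$ and $|P_1-P_0|\le1/(12k)$. So the relative entropy of this draw is at most $(P_1-P_0)^2/(P_0(1-P_0))\le1/(2N_1)$. By the chain rule and Pinsker's inequality, the two laws of the first $\lfloor\bar m\rfloor$ values are within total variation distance $\frac12\sqrt{\bar m/N_1}=1/(100BN_0)$. Take independent maximal couplings and a union bound over $\cE$.
\end{proof}

\end{document}
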